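# A short proof of a higher-order error bound for difference functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short self-contained proof of the Huang–Xia higher-order error bound for a difference function on a closed convex subset of a Banach space. One proximal inequality, used twice, replaces the Ekeland variational principle and its proof. The theorem needs two conditions that its original proof uses without stating them: the descent direction is feasible, and the two derivatives compared are not the same infinity. Examples show that the printed statement is false if either is omitted, although feasibility is unnecessary when the difference is locally Lipschitz. Under these conditions we obtain the bound on the original ball with twice the original constant. The same argument with a varying coefficient gives the best constant.

**MSC:** 49J52; 90C31

**Keywords:** Error bound; Difference function; Proximal iteration

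## 1 Introduction

Consider a closed convex set $\Omega$ in a real Banach space $X$, a lower semicontinuous function $g:X\to\mathbb R\cup\{+\infty\}$, and a continuous function $h:X\to\mathbb R$. Put

$$S=\{x\in\Omega \mid g(x)-h(x)\le 0\},$$

and let $\bar x\in S$. A local error bound of order $p$ for $g-h$ at $\bar x$ is an estimate

$$\kappa\, d(x,S)^p\le [g(x)-h(x)]_+ \tag{1.1}$$

with $\kappa>0$, valid for all $x\in\Omega$ near $\bar x$. Here $d(x,S)$ is the distance from $x$ to $S$, and $[a]_+=\max\{a,0\}$.

For $p=1$, Ng and Zheng [1] gave sufficient conditions in terms of directional derivatives, and Azé and Corvellec [2] gave characterizations in terms of slopes. In 2008, Corvellec and Motreanu [3] obtained sharp nonlinear bounds by a change of metric. Cuong and Kruger [4] later derived the linear and nonlinear theories from a single proposition. In 2026, Han [5] treated tangent directions for Lipschitz functions when $p=1$.

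The main theorem of Huang and Xia [6, Theorem 3.1] concerns $p=1+1/\lambda$ with $\lambda>0$. It assumes that every $x\in\Omega\setminus S$ with $\|x-\bar x\|<\delta$ has a unit vector $u$ tangent to $\Omega$ for which the lower directional derivatives satisfy

$$\underline g'(x;u)+\tau d(x,S)^{1/\lambda}\le \underline h'(x;u).$$

It asserts (1.1) with $\kappa=\tau/2^{p+1}$ for $x\in\Omega$ with $\|x-\bar x\|<2\delta/3$.

As printed, this statement is false. Its proof takes for granted that $x+tu\in\Omega$ for small $t>0$, which can fail for a tangent vector. Its final contradiction also requires that the two derivatives are not both $+\infty$ or both $-\infty$. Examples 3.2 and 3.3 show that neither condition can simply be omitted. We prove the theorem with these conditions made explicit, so we cover every case that the argument of [6] establishes. We also allow arbitrary tangent directions wherever $g-h$ is locally Lipschitz.

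The shortest earlier route to the theorem that we know is through [4, Proposition 3.1]. Like [6], it quotes the Ekeland variational principle [7], which carries the real work. The usual proof of that principle introduces a partial order, checks that its lower sets are closed, and constructs a minimal element by making these sets shrink. A concise version and a transfinite alternative appear in [8, Sect. 3.2].

Our proof needs no order, no nested sets and no quoted theorem. We repeatedly choose an approximate minimizer on the fixed set $\Omega$. Summing the inequality that defines this choice gives convergence, and passing to the limit in the same inequality contradicts the hypothesis.

The iteration itself is a known one, namely the inexact proximal point method with the distance as penalty. Proximal schemes with such costs to move, and the relation of these dynamics to Ekeland's principle, were studied by Attouch and Soubeyran [9, 10]; see also Bento and Soubeyran [11]. Improved constants are also available from the slope theory of [3, 4]. Our contribution is the short direct proof, together with the correction of the statement.

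Section 2 fixes the notation. Section 3 contains the proof, its sharp version and the examples.

## 2 Preliminaries

We write $B(a,\delta)$ for the open ball of radius $\delta$ about $a$, and $S_X$ for the unit sphere. For a function $\varphi$ that is finite at $a$, set

$$\underline\varphi'(a;u)=\liminf_{t\to0^+}\frac{\varphi(a+tu)-\varphi(a)}{t}\in[-\infty,+\infty].$$

We write $\varphi'(a;u)$ when the limit exists.

Let $a\in\Omega$. A vector $u$ is *feasible* at $a$ if $a+tu\in\Omega$ for all small $t>0$. It belongs to the *tangent cone* $T(\Omega;a)$ if $a+t_nv_n\in\Omega$ for some $t_n\to0^+$ and $v_n\to u$. In that case convexity gives $a+tv_n\in\Omega$ for $0<t\le t_n$, so $d(a+tu,\Omega)\le t\|u-v_n\|$ for these $t$. Hence

$$d(a+tu,\Omega)=o(t)\quad\text{as } t\to0^+,\qquad \forall u\in T(\Omega;a). \tag{2.1}$$

## 3 Main results

Throughout, $X,\Omega,g,h,S$ and $\bar x$ are as in Sect. 1. We fix $\tau,\delta,\lambda>0$ and put

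$$p=1+\frac1\lambda,\qquad f=[g-h]_+ .$$

The function $f$ is nonnegative and lower semicontinuous.

**Theorem 3.1** *Assume that every $x\in(\Omega\setminus S)\cap B(\bar x,\delta)$ with $g(x)<+\infty$ admits $u\in T(\Omega;x)\cap S_X$ such that*

$$\underline g'(x;u)+\tau d(x,S)^{1/\lambda}\le\underline h'(x;u), \tag{3.1}$$

*where the two derivatives are not the same infinity, and at least one of the following holds:*

(a) *$u$ is feasible at $x$;*

(b) *$g-h$ is Lipschitz on a neighborhood of $x$ in $X$.*

*Then*

$$\frac{\tau}{2^{p}}\,d(x,S)^p\le[g(x)-h(x)]_+,\qquad\forall x\in\Omega\cap B\big(\bar x,\tfrac23\delta\big). \tag{3.2}$$

*Proof* Let (3.2) fail at $x_0$. With $r=\frac12d(x_0,S)$ and $c=\tau r^{1/\lambda}$, this means $f(x_0)<cr$. Choose $\varepsilon_n>0$ with $f(x_0)+\sum_{n\ge0}\varepsilon_n<cr$. Given $x_n$, the function $f+c\|\cdot-x_n\|$ has a finite infimum on $\Omega$, so we can choose $x_{n+1}\in\Omega$ with

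$$f(x_{n+1})+c\|x_{n+1}-x_n\|\le f(y)+c\|y-x_n\|+\varepsilon_n,\qquad\forall y\in\Omega. \tag{3.3}$$

Taking $y=x_n$ and summing gives

$$c\sum_{n\ge0}\|x_{n+1}-x_n\|\le f(x_0)+\sum_{n\ge0}\varepsilon_n<cr .$$

Thus $x_n$ converges to some $z\in\Omega$ with $\|z-x_0\|<r$. Letting $n\to\infty$ in (3.3) with $y$ fixed gives, by lower semicontinuity,

$$f(z)\le f(y)+c\|y-z\|,\qquad\forall y\in\Omega. \tag{3.4}$$

Moreover, $\|z-\bar x\|<r+\|x_0-\bar x\|\le\frac32\|x_0-\bar x\|<\delta$ and $d(z,S)>r$. Hence

$$z\in B(\bar x,\delta),\qquad 0<f(z)<+\infty,\qquad c<\tau d(z,S)^{1/\lambda}. \tag{3.5}$$

Let $u$ be the direction that the hypothesis provides at $z$. For $y\in\Omega$ near $z$, (3.4) forces $f(y)>0$, so there (3.4) holds with $g-h$ in place of $f$. In case (a), take $y=z+tu$. In case (b), use (2.1) to take $y=z+tu+o(t)$ in $\Omega$, which changes the value of $g-h$ by $o(t)$. In both cases,

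$$h(z+tu)-h(z)\le g(z+tu)-g(z)+ct+o(t).$$

Dividing by $t$ and taking lower limits gives $\underline h'(z;u)\le\underline g'(z;u)+c$. Since $c<\tau d(z,S)^{1/\lambda}$ and the derivatives are not the same infinity, this contradicts (3.1). $\square$

Inequality (3.4) is the nonstrict form of Ekeland's conclusion. The strict form is not needed here, which is why a passage to the limit in (3.3) suffices.

In the following cases the statement of [6, Theorem 3.1] needs no amendment.

**Corollary 3.1** *Let $h$ be locally Lipschitz. Suppose that $g$ is locally Lipschitz, or that $\Omega$ is $X$ or a finite intersection of closed half-spaces. If every $x\in(\Omega\setminus S)\cap B(\bar x,\delta)$ with $g(x)<+\infty$ admits $u\in T(\Omega;x)\cap S_X$ satisfying (3.1), then (3.2) holds.*

*Proof* The lower derivatives of $h$ are finite. If $g$ is locally Lipschitz, then (b) holds. For the sets $\Omega$ listed, every tangent vector is feasible, so (a) holds. $\square$

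In particular, the corollary covers differences of continuous real-valued convex functions on any closed convex $\Omega$.

The coefficient in (3.3) may change from step to step. This gives an integral estimate of the kind found in [3], without a change of metric.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $x_0\in\Omega\cap B(\bar x,\delta)$, $D=d(x_0,S)$ and $r=\min\{D,\delta-\|x_0-\bar x\|\}$. Then*

$$\frac\tau p\big(D^p-(D-r)^p\big)\le f(x_0). \tag{3.6}$$

*Consequently, (1.1) holds with $\kappa=\tau/p$ on $\Omega\cap B(\bar x,\delta/2)$, and with $\kappa=\tau(1-2^{-p})/p$ on $\Omega\cap B(\bar x,2\delta/3)$.*

*Proof* The left side of (3.6) equals $\tau\int_0^r(D-t)^{1/\lambda}\,dt$. If (3.6) fails, choose $\sigma\in(0,\tau)$ and $\varepsilon_n>0$ such that $w(t)=\sigma[D-t]_+^{1/\lambda}$ satisfies

$$f(x_0)+\sum_{n\ge0}\varepsilon_n<\int_0^r w(t)\,dt .$$

Run (3.3) with $w(s_n)$ in place of $c$, where $s_n=\sum_{k<n}\|x_{k+1}-x_k\|$. Let $s=\lim s_n\in[0,+\infty]$. Since $w$ is nonincreasing, taking $y=x_n$ and summing gives

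$$\int_0^s w(t)\,dt\le\sum_{n\ge0}w(s_n)(s_{n+1}-s_n)\le f(x_0)+\sum_{n\ge0}\varepsilon_n<\int_0^r w(t)\,dt .$$

Hence $s<r$, and $x_n$ converges to some $z\in\Omega$ with $\|z-x_0\|\le s$. Passing to the limit gives (3.4) with $c=w(s)$. Since $\|z-\bar x\|<\delta$, $d(z,S)\ge D-s>0$ and $\sigma<\tau$, we also have (3.5). The last paragraph of the proof of Theorem 3.1 now gives a contradiction.

For the final assertions, note that $D\le\|x_0-\bar x\|$. Thus $r=D$ when $\|x_0-\bar x\|<\delta/2$, and $r\ge D/2$ when $\|x_0-\bar x\|<2\delta/3$. $\square$

Neither constant in Theorem 3.2 can be increased.

**Example 3.1** Let $X=\Omega=\mathbb R$, $h=0$ and $\bar x=0$. The function $g(x)=\frac\tau p|x|^p$ satisfies the assumptions and gives equality in (1.1) with $\kappa=\tau/p$.

For the second constant, take $\delta=3$ and $\varepsilon>0$. Set $g(0)=g(4)=0$ and

$$g(x)=\frac\tau p\big[|4-x|^p-1\big]_++\varepsilon,\qquad x\notin\{0,4\}.$$

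Then $g$ is lower semicontinuous and $S=\{0,4\}$. For $0<|x|<3$,

$$g'(x;1)=-\tau(4-x)^{1/\lambda}\le-\tau d(x,S)^{1/\lambda},$$

so the assumptions hold. As $x$ increases to $2=2\delta/3$, the quotient $g(x)/d(x,S)^p$ tends to $\tau(1-2^{-p})/p+2^{-p}\varepsilon$, and $\varepsilon$ is arbitrary.

The next example refutes the printed form of [6, Theorem 3.1]. Its functions are continuous, and all derivatives used are finite.

**Example 3.2** In the Euclidean plane, let $\Omega=\{(\xi_1,\xi_2)\mid\xi_2\ge\xi_1^2\}$, $h=0$ and $\bar x=(0,0)$. Define

$$\phi(s)=\begin{cases}e^{-1/s^2},&s\ne0,\\0,&s=0,\end{cases}\qquad\psi(q)=\begin{cases}q,&q\ge0,\\-\sqrt{-q},&q<0,\end{cases}$$

and

$$g(\xi_1,\xi_2)=\phi(\xi_1)+\psi(\xi_2-\xi_1^2).$$

Then $S=\{\bar x\}$. Let $x\in\Omega$ with $0<\|x\|<1$.

If $x$ is interior to $\Omega$, then $u=(0,-1)$ gives $g'(x;u)=-1$.

Otherwise $x=(s,s^2)$ with $0<|s|<1$. Take the unit tangent vector $u=\beta(1,2s)$, where $\beta=-\operatorname{sgn}(s)/\sqrt{1+4s^2}$. At $x+tu$ we have $\xi_2-\xi_1^2=-\beta^2t^2$, so

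$$g'(x;u)=\beta\phi'(s)-|\beta|\le-|\beta|<-\tfrac13 .$$

Thus (3.1) holds with $\delta=1$, $\tau=1/3$ and any $\lambda>0$. However, $g(s,s^2)=e^{-1/s^2}$ and $d((s,s^2),S)\ge|s|$. No error bound of any order holds at $\bar x$.

Finally, equal infinite derivatives must be excluded even when there is no constraint.

**Example 3.3** Let $X=\Omega=\mathbb R$, and consider the continuous Takagi-type function

$$h(x)=\sum_{k\ge0}3^k\,d(x,4^{-k}\mathbb Z).$$

The sum of the terms with $k<n$ has Lipschitz constant at most $3^n/2$. The remaining terms are nonnegative and vanish on $4^{-n}\mathbb Z$.

If $x\in4^{-m}\mathbb Z$ for some $m\ge0$, it follows that $\underline h'(x;1)\ge3^n-3^n/2$ for all $n\ge m$. Hence $\underline h'(x;1)=+\infty$.

For any other $x$, let $y_n$ be a nearest point of $4^{-n}\mathbb Z$. Then $y_n\ne x$, $y_n\to x$, and

$$h(y_n)-h(x)\le-\tfrac12\,3^n|y_n-x| .$$

Hence $\underline h'(x;u)=-\infty$ for some $u\in\{1,-1\}$.

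Now let $g=h+\phi$, with $\phi$ from Example 3.2. Since $\phi$ is smooth, $g$ has the same infinite lower derivatives as $h$. At every point, (3.1) therefore holds in a feasible direction, in the form $+\infty\le+\infty$ or $-\infty\le-\infty$. Yet $S=\{0\}$, and $g-h=\phi$ has no error bound of any order at $0$.

## 4 Conclusion

The Huang–Xia error bound holds when the derivatives in (3.1) are not the same infinity and either the direction is feasible or $g-h$ is locally Lipschitz. It can fail if either requirement is removed. Under these requirements, the proof consists of summing the proximal inequality (3.3) and then passing to the limit in it. Letting the coefficient decrease with the distance traveled gives the best constant on the same ball.
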